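# Sparse Learning of Transfer Operators from Trajectories: A One-Potential Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimates of transfer operators grow with the data, and data from a trajectory are neither independent nor stationary. Hou et al. (2023) bound the error of a sparsified estimate built from a β-mixing trajectory. Their argument combines a decoupling lemma, McDiarmid's inequality, a moment bound and a resolvent expansion. We give a self-contained proof that tracks a single potential with values in $[0,1]$. One inequality for this potential, summed along the trajectory, accounts for the mean error, the tail and the dependence together. It recovers their mean embedding bound with the same constants, as well as their operator and generator bounds. It also lowers the mixing penalty for $m$ samples from $m\beta(s)$ to order $\sqrt m\,\beta(s)$.

## 1. Introduction

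The Perron–Frobenius (PF) operator and its adjoint, the Koopman operator, describe a nonlinear system through linear maps on functions. In a reproducing kernel Hilbert space (RKHS), both can be estimated from observed transitions, and nearly redundant transitions can be discarded to save memory. The main result of Hou et al. (2023), their Theorem 4, quantifies the error of this procedure on a non-stationary β-mixing trajectory. Their Theorem 3 is its probabilistic core, and their Theorem 9 is its continuous-time counterpart. The follow-up work of Hou et al. (2024) studies a different, online estimator.

The proofs we know for such bounds first remove the dependence and then import a concentration theorem. They do so in one of three ways:

- (i) Hou et al. (2023) compare the sample with an i.i.d. one (Yu, 1994; Kuznetsov & Mohri, 2014), apply McDiarmid's inequality, and take the expected error from Tolstikhin et al. (2017). They do this for two covariance operators and combine the results through the resolvent identity.
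- (ii) Other analyses follow blocking or coupling with a vector-valued Hoeffding or Bernstein inequality (Kostic et al., 2022; Mirzaei et al., 2025; Zaytsev et al., 2026).
- (iii) Kachaiev et al. (2026) solve a Poisson equation and apply the martingale inequality of Pinelis (1994), under the stronger hypothesis of uniform geometric ergodicity.

Our proof needs no independent copy of the sample, no martingale decomposition and no imported tail bound. Its only exponential estimate is Hoeffding's lemma for one scalar variable, which we prove in a sentence. The idea is to cap an exponential potential at one. The cap preserves the one-step inequality that holds under the stationary law. It also makes the potential bounded, so passing to the true law costs only a total variation distance.

Several ingredients are borrowed. The square-root function inside the potential comes from the online linear game of Abernethy et al. (2008), and Rakhlin & Sridharan (2017) derive martingale tail bounds from such games. The one-step exchange of a conditional law for the stationary law follows Agarwal & Duchi (2012). The reduction to a regression residual is that of Smale & Zhou (2007), and separating odd from even indices is classical (Yu, 1994). Our sparsification estimate shortens the projection argument of Hou et al. (2023). We have not seen the capped potential used to join these steps.

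This paper contributes the following: (a) We prove a Hilbert space tail bound for dependent data from a one-step inequality. (b) We deduce the sparse PF operator bound by applying it to one residual. (c) We obtain the generator bound by a substitution.

Sections 2 and 3 set up the operators and their sparse estimates. Section 4 states the main results, and Section 5 treats generators. Appendices A and B contain the entire proof of the main theorem.

## 2. RKHS and Covariance Operators

Let $\kappa$ be a symmetric positive semi-definite kernel on $\mathbb X=\mathbb R^n$, with RKHS $\mathcal H$ and feature map $\phi(x)=\kappa(x,\cdot)$.

**Assumption 1.** *The kernel is continuous, and $\kappa(x,x)\le B_\kappa$ for all $x$, where $0<B_\kappa<\infty$.*

In particular, $\phi$ is continuous and $\mathcal H$ is separable. For operators, $\|\cdot\|$ is the operator norm, which is dominated by the Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$. We write $v\otimes w$ for $f\mapsto\langle w,f\rangle v$, so that
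$$\langle v\otimes w,v'\otimes w'\rangle_{\rm HS}=\langle v,v'\rangle\langle w,w'\rangle. \tag{1}$$

Let $\{X_t\}_{t=0,1,\dots}$ be a time-homogeneous Markov process with respect to a filtration $\{\mathcal F_t\}$. It has transition kernel $p$, stationary distribution $\Pi$ and an arbitrary initial law. With $\rho(\mathrm dx,\mathrm dx^+):=\Pi(\mathrm dx)\,p(\mathrm dx^+|x)$, define
$$C_{X^+X}:=\int\phi(x^+)\otimes\phi(x)\,\mathrm d\rho,\qquad C_{XX}:=\int\phi(x)\otimes\phi(x)\,\mathrm d\rho .$$
For $\varepsilon>0$, the regularized PF operator is $\mathcal P_\varepsilon:=C_{X^+X}(C_{XX}+\varepsilon\,\mathrm{id})^{-1}$. Its adjoint is the regularized Koopman operator, to which the same error bounds therefore apply.

## 3. Sparse Transfer Operators via Coherency

Given pairs $(x_i,x_i^+)$, $i=1,\dots,m$, let $\widetilde C_{X^+X}$ and $\widetilde C_{XX}$ be the averages of $\phi(x_i^+)\otimes\phi(x_i)$ and $\phi(x_i)\otimes\phi(x_i)$. A dictionary $\mathcal D_\gamma$ retains the pairs indexed by $\mathcal I\subseteq\{1,\dots,m\}$. Projecting each average orthogonally onto the span of its retained terms gives $\widehat C_{X^+X}$ and $\widehat C_{XX}$. The weights in Hou et al. (2023, Equation (12)) solve the normal equations of these projections. The estimator is
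$$\widehat{\mathcal P}_\varepsilon:=\widehat C_{X^+X}\big(\widehat C_{XX}+\varepsilon\,\mathrm{id}\big)^{-1}.$$

Following Richard et al. (2008), redundancy is measured by the coherency $c(v,w):=|\langle v,w\rangle|/(\|v\|\|w\|)$, taken to be zero if either vector vanishes. Fix $\gamma\in[0,1]$.

**Assumption 2.** *(i) For each $i\notin\mathcal I$, some $j\in\mathcal I$ satisfies*
$$c\big(\phi(x_i^+),\phi(x_j^+)\big)\,c\big(\phi(x_i),\phi(x_j)\big)\ge\gamma .$$
*(ii) $\widehat C_{XX}$ is positive semi-definite.*

These are the two properties of the dictionary that Hou et al. (2023) use. Part (i) is step (b) of their Equation (51). Part (ii) is a hypothesis of their Theorem 1, to whose proof their Theorem 4 refers.

Their selection rule asks retained pairs to have coherency at most $\sqrt\gamma$. If this is required in at least one of the two coordinates, every maximal dictionary satisfies (i). If it is required in both, (i) must be imposed, because their bound can otherwise fail; see Appendix D.

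Throughout, we write
$$\eta:=\Big(1-\frac{|\mathcal D_\gamma|}{m}\Big)\sqrt{1-\gamma^2},\qquad \Xi(\nu):=1+\sqrt{2\log(1/\nu)} .$$

## 4. Sparse PF Operator Learning from β-Mixing Data

Let $\|Q-Q'\|_{TV}:=\sup_{\mathbb A}|Q(\mathbb A)-Q'(\mathbb A)|$, and let $P_{t+s}(\cdot|\mathcal F_t)$ be the conditional law of $X_{t+s}$ given $\mathcal F_t$.

**Definition 1.** (Hou et al., 2023, after Agarwal & Duchi, 2012) *The mixing coefficients are*
$$\beta(s):=\sup_t\,\mathbb E\,\|P_{t+s}(\cdot|\mathcal F_t)-\Pi\|_{TV}.$$
*The process is β-mixing if they tend to zero.*

We first state a tail bound for averages. Its proof is in Appendix A.

**Theorem 1.** *Let $Z_1,\dots,Z_m$ be random vectors in a Euclidean space, adapted to $\mathcal G_0\subseteq\dots\subseteq\mathcal G_m$. Let $Q_k$ be the conditional law of $Z_k$ given $\mathcal G_{k-1}$, and suppose that $\mathbb E\|Q_k-Q\|_{TV}\le b$ for all $k$ and a fixed law $Q$. Let $F$ be a measurable map into a separable Hilbert space with $\|F\|\le R$, where $R>0$. Then, for every $u>0$,*
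$$\mathbb P\left\{\Big\|\sum_{k=1}^m\Big(F(Z_k)-\int F\,\mathrm dQ\Big)\Big\|>R\sqrt m\,(1+u)\right\}\le e^{-u^2/2}+\min\{m,\,2u\sqrt m\}\,b. \tag{2}$$

Take $Z_k=X_{ks}$, $\mathcal G_k=\mathcal F_{ks}$, $Q=\Pi$, $F=\phi$ and $e^{-u^2/2}=\delta-m\beta(s)$.[^1] For $m\beta(s)<\delta<1$, we obtain
$$\Big\|\frac1m\sum_{k=1}^m\phi(X_{ks})-\int\phi\,\mathrm d\Pi\Big\|\le\sqrt{\frac{B_\kappa}{m}}\;\Xi\big(\delta-m\beta(s)\big)$$
with probability at least $1-\delta$. This is exactly Hou et al. (2023, Theorem 3).

Their Theorem 4 asserts that, with the same probability,
$$\|\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|\le B_\kappa\,\psi_2(m,s,\gamma;\delta/2)\,\mathcal O(\varepsilon^{-2}),\qquad \psi_2(m,s,\gamma;\delta):=\eta+\frac{\Xi(\delta-m\beta(s))}{\sqrt m}. \tag{3}$$
The next result, proven in Appendix B, gives (3) with the explicit factor $\sqrt2L_\varepsilon$, where
$$L_\varepsilon:=\frac{1+\|\mathcal P_\varepsilon\|}{\varepsilon}\le\frac1\varepsilon+\frac{\|C_{X^+X}\|}{\varepsilon^2}.$$

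**Theorem 2.** *Suppose Assumption 1 holds, and let $(x_j,x_j^+)=(X_{js},X_{js+1})$ for $j=1,\dots,m$ and an integer $s\ge1$. Fix $u>0$. Outside an event of probability at most $2e^{-u^2/2}+\min\{m,u\sqrt{8m}\}\,\beta(s)$, every dictionary that satisfies Assumption 2 obeys*
$$\|\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|\le\sqrt2\,B_\kappa L_\varepsilon\Big(\eta+\frac{1+u}{\sqrt m}\Big). \tag{4}$$
*In particular, for $m\beta(s)<\delta<1$, the bound holds with probability at least $1-\delta$ when $1+u=\Xi\big((\delta-m\beta(s))/2\big)$.*

Since $\Xi$ decreases and $(\delta-m\beta(s))/2\ge\delta/2-m\beta(s)$, the last statement implies (3) whenever the right side of (3) is defined. The absolute continuity assumed by Hou et al. (2023) is not needed.

**Remark 1.** The factor $\sqrt2$ pays for two details. One pair ends only $s-1$ steps before the next begins, and Assumption 2(i) controls only a product of coherencies. Suppose instead that the pairs themselves satisfy the hypothesis of Theorem 1 with $Q=\rho$ and $b=\beta(s)$, and that both coherencies are at least $\sqrt\gamma$. Appendix B, without its division into odd and even indices, then yields $B_\kappa L_\varepsilon\psi_2(m,s,\gamma;\delta)$. For i.i.d. pairs, this is at most the explicit bound in Hou et al. (2023, Equation (55)).

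**Remark 2.** At fixed confidence, (3) needs $\beta(s)$ of order $1/m$, whereas Theorem 2 allows order $1/\sqrt m$. The latter is also the scale in the in-expectation bounds of Agarwal & Duchi (2012). Bounding the distance from the whole sample to an i.i.d. sample cannot give (2). If each $Z_k$ independently leaves the support of $Q$ with probability $b$, that distance is at least $1-(1-b)^m$.

## 5. Sparse Approximation of Generators

Now let time be continuous, keep Definition 1, and sample $x_j=X_{js}$. For a diffusion with generator $\mathrm d^{(2)}$, Hou et al. (2023) use the $\mathcal H$-valued feature $h=\mathrm d^{(2)}\phi$ to form
$$\partial C_0:=\int h(x)\otimes\phi(x)\,\mathrm d\Pi,\qquad \mathcal A_\varepsilon:=\partial C_0\,(C_{XX}+\varepsilon\,\mathrm{id})^{-1}.$$
The estimator $\widehat{\mathcal A}_\varepsilon$ is that of Section 3 with $h(x_i)$ in place of $\phi(x_i^+)$. We read Assumption 2 with the same replacement, as in their Equation (85). See Appendix C for a proof of the following result.

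**Theorem 3.** *Suppose Assumption 1 holds, and let $h:\mathbb X\to\mathcal H$ be measurable with $\|h(x)\otimes\phi(x)\|_{\rm HS}^2\le B_\otimes$ for all $x$. Put $B^{\max}:=\max\{\sqrt{B_\otimes},B_\kappa\}$. For $m\beta(s)<\delta<1$, with probability at least $1-\delta$, every dictionary that satisfies Assumption 2 obeys*
$$\|\widehat{\mathcal A}_\varepsilon-\mathcal A_\varepsilon\|\le\sqrt2\,B^{\max}\Big(\frac1\varepsilon+\frac{\|\partial C_0\|}{\varepsilon^2}\Big)\,\psi_2(m,s,\gamma;\delta).$$

This implies Theorem 9 of Hou et al. (2023). The same proof for i.i.d. samples, with zero in place of $\beta(s)$, gives their Theorem 8.

## 6. Conclusions

We have derived the sample complexity of sparse transfer operator learning from a one-step inequality for a capped potential. The argument works directly with the law of the trajectory and tolerates slower mixing than the original bound. A natural next question is whether a similar potential yields variance-sensitive bounds, such as those that Mirzaei et al. (2025) obtain by blocking.

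## References

Abernethy, J., Bartlett, P. L., Rakhlin, A., and Tewari, A. Optimal strategies and minimax lower bounds for online convex games. In *Conference on Learning Theory*, 2008.

Agarwal, A. and Duchi, J. C. The generalization ability of online algorithms for dependent data. *IEEE Transactions on Information Theory*, 59(1):573–587, 2012.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Hou, B., Sanjari, S., Dahlin, N., Bose, S., and Vaidya, U. Sparse learning of dynamical systems in RKHS: An operator-theoretic approach. In *International Conference on Machine Learning*, PMLR 202, pp. 13325–13352, 2023.

Hou, B., Sanjari, S., Dahlin, N., Koppel, A., and Bose, S. Nonparametric sparse online learning of the Koopman operator. *arXiv:2405.07432*, 2024.

Kachaiev, O., Villa, S., and Rosasco, L. Learning ergodic dynamical systems from a finite trajectory. *arXiv:2607.22399*, 2026.

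Kostic, V., Novelli, P., Maurer, A., Ciliberto, C., Rosasco, L., and Pontil, M. Learning dynamical systems via Koopman operator regression in reproducing kernel Hilbert spaces. *Advances in Neural Information Processing Systems*, 35, 2022.

Kuznetsov, V. and Mohri, M. Generalization bounds for time series prediction with non-stationary processes. In *Algorithmic Learning Theory*, pp. 260–274, 2014.

Mirzaei, E., Maurer, A., Kostic, V. R., and Pontil, M. An empirical Bernstein inequality for dependent data in Hilbert spaces and applications. *arXiv:2507.07826*, 2025.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability*, 22(4):1679–1706, 1994.

Rakhlin, A. and Sridharan, K. On equivalence of martingale tail bounds and deterministic regret inequalities. In *Conference on Learning Theory*, 2017.

Richard, C., Bermudez, J. C. M., and Honeine, P. Online prediction of time series data with kernels. *IEEE Transactions on Signal Processing*, 57(3):1058–1067, 2008.

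Smale, S. and Zhou, D.-X. Learning theory estimates via integral operators and their approximations. *Constructive Approximation*, 26:153–172, 2007.

Tolstikhin, I., Sriperumbudur, B. K., and Muandet, K. Minimax estimation of kernel mean embeddings. *Journal of Machine Learning Research*, 18(1):3002–3048, 2017.

Yu, B. Rates of convergence for empirical processes of stationary mixing sequences. *The Annals of Probability*, 22(1):94–116, 1994.

Zaytsev, A., Koldasbayeva, D., and Serov, E. Reliable risk estimation with kernel mean matching under dependent sampling. *arXiv:2610.18292*, 2026.

## A. Proof of Theorem 1

If a measurable real function $g$ takes values in an interval of length $\ell$, then for probability measures $Q,Q'$ and $\lambda\ge0$,
$$\int g\,\mathrm dQ'\le\int g\,\mathrm dQ+\ell\,\|Q'-Q\|_{TV}, \tag{5}$$
$$\log\int e^{\lambda g}\,\mathrm dQ\le\lambda\int g\,\mathrm dQ+\frac{\lambda^2\ell^2}{8}. \tag{6}$$
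For (5), integrate $Q'\{g>t\}-Q\{g>t\}$ over the interval. Inequality (6) is the lemma of Hoeffding (1963). It holds because the second derivative of its left side in $\lambda$ is the variance of $g$ under the law proportional to $e^{\lambda g}Q$, which is at most $\ell^2/4$.

Rescale so that $R=1$. Put $\mu:=\int F\,\mathrm dQ$, $S_k:=\sum_{j\le k}(F(Z_j)-\mu)$ and $\lambda:=u/\sqrt m$. For $0\le k\le m$, define
$$U_k:=\sqrt{\|S_k\|^2+m-k},\qquad a_k:=u+\frac{(m+k)\lambda^2}{2},\qquad W_k:=\min\{1,\,e^{\lambda U_k-a_k}\}.$$
Then $W_0=e^{-u^2/2}$, and $W_m=1$ on the event in (2). It therefore suffices to bound $\mathbb EW_m$.

Condition on $\mathcal G_{k-1}$, so that $S_{k-1}$ is fixed and $U_k=g(Z_k)$ with
$$g(z):=\sqrt{\|S_{k-1}+F(z)-\mu\|^2+m-k}.$$
The triangle inequality gives $|g(z)-g(z')|\le\|F(z)-F(z')\|\le2$. Under $Q$, the vector $F-\mu$ has mean zero and mean squared norm at most one. Hence
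$$\Big(\int g\,\mathrm dQ\Big)^2\le\int g^2\,\mathrm dQ\le\|S_{k-1}\|^2+1+m-k=U_{k-1}^2. \tag{7}$$
With $\tau_k:=\min\{1,2\lambda\}\,\|Q_k-Q\|_{TV}$, we get
$$
\begin{aligned}
\mathbb E[W_k|\mathcal G_{k-1}]
&\overset{(a)}{\le}\int\min\{1,e^{\lambda g-a_k}\}\,\mathrm dQ+\tau_k\\
&\le\min\Big\{1,\int e^{\lambda g-a_k}\,\mathrm dQ\Big\}+\tau_k\\
&\overset{(b)}{\le}W_{k-1}+\tau_k .
\end{aligned}
$$
Step (a) is (5). Indeed, $t\mapsto\min\{1,e^t\}$ is 1-Lipschitz with values in $[0,1]$, so the integrand varies by at most $\min\{1,2\lambda\}$. Step (b) uses (6) with $\ell=2$, then (7) and $a_k-\lambda^2/2=a_{k-1}$.

Taking expectations and summing over $k$ gives $\mathbb EW_m\le e^{-u^2/2}+m\min\{1,2\lambda\}\,b$, which proves (2). ∎

## B. Proof of Theorem 2

Define the residual
$$F(x,x^+):=\big(\phi(x^+)-\mathcal P_\varepsilon\phi(x)\big)\otimes\phi(x),\qquad \|F\|_{\rm HS}\le R:=B_\kappa(1+\|\mathcal P_\varepsilon\|).$$
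Its mean is $\mu:=\int F\,\mathrm d\rho=C_{X^+X}-\mathcal P_\varepsilon C_{XX}=\varepsilon\mathcal P_\varepsilon$. Consequently,
$$
\begin{aligned}
(\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon)(\widehat C_{XX}+\varepsilon\,\mathrm{id})
&=\widehat C_{X^+X}-\mathcal P_\varepsilon\widehat C_{XX}-\mu\\
&=\underbrace{(\widehat C_{X^+X}-\widetilde C_{X^+X})-\mathcal P_\varepsilon(\widehat C_{XX}-\widetilde C_{XX})}_{T_1}
+\underbrace{\frac1m\sum_{j=1}^m\big(F(x_j,x_j^+)-\mu\big)}_{T_2}.
\end{aligned}
$$
By Assumption 2(ii), $\|(\widehat C_{XX}+\varepsilon\,\mathrm{id})^{-1}\|\le1/\varepsilon$, so
$$\|\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|\le\frac{\|T_1\|_{\rm HS}+\|T_2\|_{\rm HS}}{\varepsilon}. \tag{8}$$

• *Bounding $T_1$.* Consider either empirical average. By (1) and Assumption 2(i), each discarded term $v$ has coherency at least $\gamma^2$ with some retained term $w$. Its distance to the retained span is at most its distance to the line through $w$, which is
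$$\|v\|_{\rm HS}\sqrt{1-c(v,w)^2}\le B_\kappa\sqrt{1-\gamma^4}\le\sqrt2\,B_\kappa\sqrt{1-\gamma^2}.$$
The projection is linear and fixes the retained terms, so it moves each average by at most $\sqrt2B_\kappa\eta$. Thus $\|T_1\|_{\rm HS}\le\sqrt2R\eta$.

• *Bounding $T_2$.* The pair $(x_j,x_j^+)$ is $\mathcal F_{(j+1)s}$-measurable. By the Markov property, its conditional law given $\mathcal F_{(j-1)s}$ is $P_{js}(\mathrm dx|\mathcal F_{(j-1)s})\,p(\mathrm dx^+|x)$. Appending the same kernel $p$ to two laws does not increase their distance, by (5). The expected distance from this conditional law to $\rho$ is therefore at most $\beta(s)$.

Theorem 1, with $Q=\rho$ and $b=\beta(s)$, now applies to the $m_1$ pairs with odd index, using $\mathcal G_k=\mathcal F_{2ks}$. It also applies to the $m_2$ pairs with even index, if there are any, using $\mathcal G_k=\mathcal F_{(2k+1)s}$. Since $m_1+m_2=m$ and $\sqrt{m_1}+\sqrt{m_2}\le\sqrt{2m}$, adding the two bounds gives
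$$\|T_2\|_{\rm HS}\le\sqrt2\,R\,\frac{1+u}{\sqrt m}$$
outside an event of probability at most $2e^{-u^2/2}+\min\{m,u\sqrt{8m}\}\,\beta(s)$. This event does not depend on the dictionary.

Inserting both estimates in (8) proves (4). The choice $2e^{-u^2/2}=\delta-m\beta(s)$ gives the last assertion. ∎

## C. Proof of Theorem 3

In Appendix B, replace $\phi(x^+)$, $C_{X^+X}$, $\mathcal P_\varepsilon$ and $B_\kappa$ by $h(x)$, $\partial C_0$, $\mathcal A_\varepsilon$ and $B^{\max}$. Inequality (8) and the estimate for $T_1$ hold as before, with $R=B^{\max}(1+\|\mathcal A_\varepsilon\|)$.

The residual now depends on $x$ alone. Theorem 1 therefore applies to the whole sample, with $Z_k=X_{ks}$, $\mathcal G_k=\mathcal F_{ks}$ and $Q=\Pi$. It gives $\|T_2\|_{\rm HS}\le R\,\Xi(\delta-m\beta(s))/\sqrt m$ with probability at least $1-\delta$. The claim follows from $\|\mathcal A_\varepsilon\|\le\|\partial C_0\|/\varepsilon$. ∎

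## D. Assumption 2(i) Cannot Be Dropped

This example is not used in the proofs. Let the $X_t$ be i.i.d. uniform on $[0,1]\cup[2,3]$ and let $s=2$, so that $\beta(s)=0$. Take $\kappa(x,y)=\cos(\theta(x)-\theta(y))$, where $\theta$ is continuous, equals $0$ on $[0,1]$, and equals $\pi/2$ on $[2,3]$. On these intervals, $\phi$ takes the values $e_1$ and $e_2$, which form an orthonormal basis of $\mathcal H$.

Retain one pair with features $(e_1,e_1)$ and one with features $(e_2,e_2)$. For every $\gamma<1$, this dictionary is maximal among those with coherency at most $\sqrt\gamma$ in both coordinates. Moreover, $\widehat C_{XX}=\widetilde C_{XX}$ is positive semi-definite. As $m\to\infty$, almost surely,
$$\widehat C_{XX}\to\tfrac12\,\mathrm{id}=C_{XX},\qquad C_{X^+X}-\widehat C_{X^+X}\to\tfrac14(e_1\otimes e_2+e_2\otimes e_1).$$
Hence $\|\widehat{\mathcal P}_\varepsilon-\mathcal P_\varepsilon\|\to1/(2+4\varepsilon)$, while $\psi_2\to\sqrt{1-\gamma^2}$. Letting $\gamma\uparrow1$ shows that no factor independent of $\gamma$ and $m$ can stand for $\mathcal O(\varepsilon^{-2})$ in (3).

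[^1]: The first sample is taken $s$ steps after the start. The comparison with i.i.d. draws in Hou et al. (2023, Lemma 2) also needs this, since the law of $X_0$ is arbitrary. A later start is covered by shifting time.
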